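\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\NB}{NB}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rnd}{round}

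\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Linear Queries in the Shuffle Model:\\ A Threshold for Central Accuracy with Few Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the shuffle model of differential privacy, $n$ users can sum real numbers almost as accurately as a trusted curator while sending $1+o(1)$ messages each. We ask when the same is possible for \emph{every} workload of linear queries over a domain of size $N$, and find a threshold at $N\approx n$. For $N=o(n/\log^2 n)$, every Gaussian matrix mechanism can be matched with $1+o(1)$ short messages per user. For $N=\omega(n)$ and any constant $k$, there are $O(\log n)$ queries with $\pm1$ values on which every protocol with $k$ messages, of any length, has error $\Omega(\sqrt n)$, although the central error is $O(\log n)$. Earlier lower bound methods for $k$ messages need a domain of size $n^k$. For analyzers that add up functions of the messages, we show that the worst-case cost is $\tilde\Theta(\min\{d,1+N/n\})$ messages for $d \le n/\log^2 n$ queries.
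\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy (DP) \citep{DMNS,DKMMN} limits what a data analysis reveals about any one participant. Its cost depends on who is trusted. In the \emph{central} model a curator sees all the data, and a count over $n$ users can be released with constant error. In the \emph{local} model nobody is trusted, and the error is of order $\sqrt n$. The \emph{shuffle} model \citep{Bittau,Erl,CSUZZ} assumes only an anonymous channel. Every message has to be anonymized, so the number of messages per user is a principal measure of cost.

For summing real numbers, one message per user forces error $\Omega(n^{1/6})$ \citep{BBGN19}, yet \citet{GKMPS} obtained almost the central error with $1+o(1)$ messages in expectation. For integers in $\{0,\dots,\Delta\}$, their protocol sends $1+\tilde O(\Delta/n)$ messages. They asked whether such guarantees extend to dense vectors. \citet{Asi} gave a negative answer for unbiased protocols on the high-dimensional sphere. The obstacle there is that the inputs are long: a shuffled message can convey only about $\log n$ bits about its sender's input. This leaves a basic question. \emph{If an input fits in one message, can it always be aggregated privately and accurately at about that cost?}

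We study this question for the \emph{$\bQ$-linear query} problem. A public matrix $\bQ\in\R^{d\times N}$ is given, each user holds an element of $[N]$, and the goal is to estimate $\bQ\bh$, where $\bh$ is the histogram of the inputs. Equivalently, we sum vectors drawn from a public list of $N$ vectors. This includes summation, histograms, range queries and marginals. The \emph{mean squared error} (MSE) of a protocol is its expected squared error, averaged over the $d$ queries, on the worst dataset.

The standard central algorithm is the Gaussian \emph{matrix} (or \emph{factorization}) \emph{mechanism} \citep{LHRMM,NTZ}. Call $\bQ=\bL\bR$ a \emph{factorization} if any two columns of $\bR$ are at $\ell_2$ distance at most $1$. The mechanism outputs $\bL(\bR\bh+\sigma\bg)$, where $\bg$ is a standard Gaussian vector and $\sigma=\sigma(\eps,\delta)$ is the least scale that gives $(\eps,\delta)$-DP at sensitivity $1$. For every $\bQ$, small $\eps,\delta$ and large enough $n$, the best factorization has MSE within a factor $O(\log(1/\delta))$ of that of any central algorithm \citep{ENU}. Our first result is that the overhead $\tilde O(N/n)$ needs no structure in the workload.

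\begin{theorem}\label{thm:upper}
Let $\eps\in(0,1]$ and $\zeta,\delta\in(0,1/2)$, and put $\lambda=\log\frac{nN}{\zeta\eps\delta}$. For every factorization of every $\bQ\in\R^{d\times N}$, there is an $(\eps,\delta)$-DP shuffle protocol whose root mean squared error on each query is at most $1+\zeta$ times that of the matrix mechanism with parameters $((1-\zeta)\eps,\delta/4)$. In expectation, each user sends
\[
1+O\Big(\frac{N\log(1/\delta)}{\zeta\eps n}\Big)\ \text{messages of $\lceil\log N\rceil+1$ bits}
\]
and $O\big(\frac{\min\{d,N\}\,\lambda\log(1/\delta)}{\zeta^2 n}\big)$ messages of $O(\lambda)$ bits.
\end{theorem}

Our main result is that this fails as soon as $N$ is a large multiple of $n$.

\begin{theorem}\label{thm:lower}
There is a constant $C$ such that the following holds for all $n,k\in\N$, all $N\ge(2k)^{Ck}\,n$ and all $d\ge(2k)^{Ck}\log(2n)$. For at least $99\%$ of the matrices $\bQ\in\{\pm1\}^{d\times N}$, every $(k,1/10)$-DP shuffle protocol in which each user sends at most $k$ messages in expectation has MSE at least $n/8$.
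\end{theorem}

Theorem~\ref{thm:lower} allows arbitrary analyzers, unbounded message length, bias, public coins and a different randomizer for each user. It does not assume robustness to dropouts. For constant $k$, the hard inputs have only $\log n+O(1)$ bits, and yet $k$ messages improve on the local model by at most a polylogarithmic factor. Together, the two theorems locate a threshold.

\begin{corollary}\label{cor:threshold}
Let $\eps=1$ and $\delta=n^{-2}$, and let $n$ be sufficiently large.
\begin{enumerate}[nosep,label=(\roman*)]
\item If $N=o(n/\log^2n)$, every workload can be answered with $1+o(1)$ messages per user and MSE within a constant factor of the best matrix mechanism.
\item If $N=\omega(n)$, then for every constant $k$ some workload has central MSE $O(\log^2n)$, while $k$ messages force MSE at least $n/8$.
\item If $N\ge n^{1+\Omega(1)}$, some workload has central MSE $O(n^{0.01})$, while MSE below $n/8$ needs $\Omega(\log n/\log\log n)$ messages.
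\end{enumerate}
\end{corollary}

Part (i) follows from Theorem~\ref{thm:upper}, since $\sigma^2=\Theta(\log n)$ for these parameters. For (ii) and (iii), take the least $d$ allowed in Theorem~\ref{thm:lower}, with $k$ a small multiple of $\log n/\log\log n$ in (iii). Independent Gaussian noise then has MSE $O(d\log n)$.

Above the threshold, our bounds for general protocols do not match. They do match for the kind of analyzer used in the aggregation protocols cited above. Call an analyzer \emph{additive} if its answer to each query $j$ is congruent to $b_j+\sum_y f_j(y)$ modulo some real $q_j\ge n$. Here $y$ ranges over the received messages, $b_j$ is a constant and $f_j$ is any real-valued function. An ordinary sum is additive for every modulus.

\begin{theorem}\label{thm:additive}
There are constants $c,C>0$ such that the following holds whenever $n\ge40$, $k\in\N$ and $\min\{d,N/n\}\ge Ck\log(nk)$. For at least $99\%$ of the matrices $\bQ\in\{\pm1\}^{d\times N}$, every $(1,1/10)$-DP shuffle protocol with an additive analyzer and at most $k$ expected messages per user has MSE at least $cn$.
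\end{theorem}

For $d\le n/\log^2n$, this is tight up to logarithmic factors. With $\bL$ a multiple of the identity, the protocol of Theorem~\ref{thm:upper} can be taken to be additive, and it has MSE $O(d\log n)=o(n)$ with $\tilde O(1+N/n)$ messages. Running a scalar protocol on each query achieves the same with $\tilde O(d)$ messages \citep{BBGN20,Asi}.

\subsection{Technical Overview}

We describe the ideas informally here.

\paragraph{Canceling Dummies.}
As in \citet{GKMPS}, each user sends its input unchanged, and dummy messages hide the histogram. Their dummies come in small groups that sum to zero, such as $\{-1,-1,+2\}$. The columns of a general $\bQ$ satisfy no such short relations. We instead let a few self-selected \emph{helpers} send all the dummies. Each helper computes the effect of its dummies on the answer and subtracts this from a share of the central noise. These corrections are added up by secure aggregation. That step is expensive in high dimension, but only $O(\log(1/\delta))$ users take part in it.

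\paragraph{Counting Protocols.}
Suppose that the analyzer is additive. By privacy, the $nk$ shuffled messages must contain a plausible encoding of many of the $N$ inputs. Hence many columns of $\bQ$ are close to sums of $O(k)$ vectors from a dictionary of size $O(nk)$. If $N\gg nk$, this compresses $\bQ$, which is impossible for a random matrix. This proves Theorem~\ref{thm:additive}.

A general analyzer supplies no dictionary. A direct union bound over protocols is not available either, since a protocol may depend on $\bQ$ and has no bound on its description length.

\paragraph{Decoys.}
We get around this by giving the analyzer \emph{more} information. We let each user have $M$ possible inputs. We cut each user's messages into blocks and reveal the shuffled blocks. We also reveal a table with one candidate encoding for each user and each possible input. The entry for the true input is the true encoding, and the other entries are decoys assembled from the shuffled messages.

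With the right choice of blocks and decoys, the probabilities used by the protocol cancel in Bayes' rule. The posterior distribution of the inputs is then specified by a sparse linear system and some small integer weights. This takes $\tilde O(nMk)$ bits, whatever the protocol was. Moreover, the hints leak only $O(k\log k)$ bits per user, so the posterior has high entropy when $\log M\gg k\log k$. We can now take a union bound over \emph{posteriors}: for a random $\bQ$, the answer $\bQ\bh$ has large variance under all of those with high entropy.

\subsection{Related Work}

\paragraph{Aggregation with Few Messages.}
The closest work is that of \citet{GKMPS}, which builds on the binary protocol of \citet{GKMP}. We take from them the use of unmodified inputs with negative binomial dummies. We use the secure aggregation protocol of \citet{IKOS} as a black box; combining it with divisible noise is due to \citet{BBGN20} and \citet{GMPV}. Matrix mechanisms have been implemented in the shuffle model by \citet{GGKPV}, through frequency oracles, and by \citet{RM2}, who reduce the number of messages for workloads such as range queries and data cubes. We know of no earlier $1+o(1)$ bound for all workloads. \citet{LWY} estimate frequencies over large domains with $1+o(1)$ messages, so structured workloads can escape our worst-case threshold.

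\paragraph{Lower Bounds on the Number of Messages.}
The bounds of \citet{CGKM} and \citet{Asi} rest on the fact that a user's messages form one of $\binom{nk}{k}\le(en)^k$ subsets of the view. This limits what they convey about the input to $k\log(en)$ bits, which is no restriction when $N\le n^k$. The bounds of \citet{GMPV} concern secure aggregation rather than DP. The bounds of \citet{BCJM} and \citet{CU} for robust protocols do not depend on the number of messages, and our hard workloads are easy with $\tilde O(d)$ messages.

\paragraph{Techniques from Other Areas.}
Hiding a planted solution among random decoys and analyzing the posterior is an idea we borrow from the proof of the spread lemma by \citet{MNSZ}. The last step of the proof of Theorem~\ref{thm:additive} is the usual counting argument against sparse factorizations, familiar from linear data structures \citep[see][]{DGW}.

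\subsection{Organization}
Section~\ref{sec:prelim} collects the tools we cite. Sections~\ref{sec:protocol} and~\ref{sec:params} prove Theorem~\ref{thm:upper}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Section~\ref{sec:concl} lists open questions. The Supplementary Material (SM) contains one deferred lemma and the proof of Theorem~\ref{thm:additive}.

\section{Preliminaries and Notation}\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$ and $\log=\log_2$. Entropy $H$ and mutual information $I$ are in nats. For multisets, $+$ denotes union, and both $\subseteq$ and $|\cdot|$ respect multiplicities.

\paragraph{Differential Privacy.}
An algorithm $\mathcal A$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\mathcal A(X)\in S]\le e^\eps\Pr[\mathcal A(X')\in S]+\delta$ for every event $S$ and all datasets $X,X'$ that differ in one user's input. We use basic composition and post-processing freely. An algorithm whose output is always within total variation distance $\eta$ of that of an $(\eps,\delta)$-DP algorithm is $(\eps,\delta+(1+e^\eps)\eta)$-DP.

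\paragraph{Shuffle DP Model.}
Each user $i$ independently applies a \emph{randomizer} to its input and obtains a finite multiset $Y_i$ of finite strings. The \emph{analyzer} sees only the \emph{view} $W=Y_1+\dots+Y_n$, which must be DP. Unless we say otherwise, all users run the same randomizer and there are no public coins. When there are public coins, they are part of the view.

\begin{lemma}[\citet{IKOS}; see \citet{BBGN20}]\label{lem:ikos}
For $q\ge2$ and $\eta\in(0,1/2)$ there is $t=O(\log(qn/\eta))$ with the following property. Let each of $\ell\le n$ parties split a value in $\Z_q$ into $t$ uniformly random additive shares. For any two $\ell$-tuples of values with the same sum, the resulting multisets of shares are within total variation distance $\eta$.
\end{lemma}

\paragraph{Probability.}
The negative binomial distribution $\NB(r,p)$ has mean $rp/(1-p)$. It is the sum of $J$ independent copies of $\NB(r/J,p)$.

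\begin{lemma}[\citet{GKMP}, as stated in \citet{GKMPS}]\label{lem:nb}
For $\eps,\delta\in(0,1)$, adding $\NB(3(1+\log(1/\delta)),e^{-0.2\eps})$ noise to an integer of sensitivity $1$ is $(\eps,\delta)$-DP.
\end{lemma}

The next lemma is the Hanson--Wright inequality \citep{RV} at deviation $\frac12\tr\bA$, combined with $\|\bA\|_F^2\le\|\bA\|\tr\bA$. Here $\|\cdot\|$ is the operator norm.

\begin{lemma}\label{lem:hw}
There is $c_0>0$ such that, for every nonzero positive semidefinite $\bA$ and a uniform sign vector $\xi$, we have $\Pr[\xi^\top\bA\xi<\frac12\tr\bA]\le2\exp(-c_0\tr\bA/\|\bA\|)$.
\end{lemma}

We also use two standard variational bounds. For every distribution $\mu$ and every function $w\ge1$,
\begin{equation}\label{eq:var}
I(X;V)\le\E\ln\frac{\Pr[V\mid X]}{\mu(V)},\qquad
\E\ln w(X,V)\le I(X;V)+\ln\E\,w(X',V),
\end{equation}
where $X'$ is a copy of $X$ that is independent of $V$.

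\section{Generic Protocol Description}\label{sec:protocol}

The protocol has the following parameters: a matrix $\bA\in\Z^{m\times N}$, a noise distribution $\cG$ on $\Z^m$, a modulus $q$, a number of shares $t$, a helper probability $\gamma$, a target number of helpers $J$, and the dummy parameters $r,p$. There are two kinds of message, distinguished by one bit: elements of $[N]$, and \emph{shares} in $[m]\times\Z_q$.

\begin{algorithm}[ht]
\caption{Linear Query Randomizer, on input $x_i\in[N]$}
\begin{algorithmic}[1]
\STATE Send $x_i$
\STATE With probability $1-\gamma$, stop; otherwise continue as a \emph{helper}
\STATE Sample $\bz_i\sim\NB(r/J,p)^{N}$ and $\bg_i\sim\cG$
\STATE For each $a\in[N]$, send $z_{i,a}$ copies of $a$
\STATE $\bc_i\leftarrow\bg_i-\bA\bz_i\bmod q$
\STATE For each $j\in[m]$, split $c_{i,j}$ into $t$ random additive shares and send each with the tag $j$
\end{algorithmic}
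\end{algorithm}

\begin{algorithm}[ht]
\caption{Linear Query Analyzer}
\begin{algorithmic}[1]
\STATE $\bu\leftarrow$ histogram of the received elements of $[N]$
\STATE For each $j\in[m]$, $c_j\leftarrow$ sum of the shares tagged $j$
\STATE \textbf{return} $\bA\bu+\bc\bmod q$
\end{algorithmic}
\end{algorithm}

\subsection{Error and Communication Complexity}

Let $\cH$ be the set of helpers, and put $\bz=\sum_{i\in\cH}\bz_i$ and $\bg=\sum_{i\in\cH}\bg_i$. Then $\bu=\bh+\bz$ and $\bc\equiv\bg-\bA\bz \pmod q$, so the dummies cancel.

\begin{observation}\label{obs:generic}
The analyzer outputs $\bA\bh+\bg\bmod q$. In expectation, each user sends $1+\frac{\gamma Nrp}{J(1-p)}$ elements of $[N]$ and $\gamma mt$ shares.
\end{observation}

\section{Parameter Selection and Privacy Proof}\label{sec:params}

\subsection{Generic Privacy Guarantee}

Given $\eps,\zeta,\delta$ as in Theorem~\ref{thm:upper}, set
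\[
J=\min\{n,\lceil3\zeta^{-2}\ln(8/\delta)\rceil\},\quad \gamma=\min\{1,(1+\zeta)J/n\},\quad r=3(1+\log(8/\delta)),\quad p=e^{-0.1\zeta\eps},
\]
and take $t$ from Lemma~\ref{lem:ikos} with $\eta=\delta/(32m)$.

\begin{lemma}\label{lem:privacy}
Suppose that adding $J$ independent samples of $\cG$ to $\bA\bh$ is $((1-\zeta)\eps,\delta/2)$-DP. Then the protocol is $(\eps,\delta)$-DP.
\end{lemma}

\begin{proof}
If $\gamma=1$, then $|\cH|=n\ge J$. Otherwise $\E|\cH|=(1+\zeta)J$, and the Chernoff bound gives $\Pr[|\cH|<J]\le e^{-\zeta^2J/3}\le\delta/8$. As $\cH$ is independent of the data, it suffices to prove $(\eps,7\delta/8)$-DP for each fixed $\cH$ with $|\cH|\ge J$.

Replace the helpers' values $(\bc_i)_{i\in\cH}$ by $(\bc,\mathbf 0,\dots,\mathbf 0)$ before they are split. By Lemma~\ref{lem:ikos}, this changes the view by at most $m\eta$ in total variation, which costs $(1+e)m\eta\le\delta/8$. The new view is a randomized function of $(\bu,\bc)$. Since $\bc\equiv(\bA\bh+\bg)-\bA\bu$, it is a post-processing of the pair
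\[
(\bh+\bz,\ \bA\bh+\bg),
\]
whose two noise terms are independent. Helpers beyond the first $J$ only add more independent noise. Neighboring histograms differ by one in at most two coordinates, so the first component is $(\zeta\eps,\delta/4)$-DP by Lemma~\ref{lem:nb}. The second is $((1-\zeta)\eps,\delta/2)$-DP by assumption. Composition finishes the proof.
\end{proof}

The lemma applies to any divisible integer noise, including discrete Laplace noise. We now specialize to Gaussian noise.

\subsection{Gaussian Noise: Proof of Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Subtract the first column of $\bR$ from every column. This shifts $\bQ\bh$ by a known vector and leaves columns of norm at most $1$. If $\bR$ has more than $\min\{d,N\}$ rows, project its columns onto the row space of $\bL$, and rewrite both factors in an orthonormal basis for the span of the projected columns. This preserves $\bL\bR$ and increases neither the distances between columns of $\bR$ nor the norms of the rows $\bL_j$ of $\bL$. We may thus assume that $\bR$ has $m\le\min\{d,N\}$ rows.

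Let $\sigma=\sigma((1-\zeta)\eps,\delta/4)$, which lies between $1/2$ and $O(\sqrt{\log(1/\delta)}/\eps)$. For a large integer $\Lambda$, set
\[
\bA=\rnd(\Lambda\bR),\qquad s=\sigma(\Lambda+\sqrt m)/\sqrt J,\qquad \bg_i=\rnd(\tilde\bg_i)\ \text{ with }\ \tilde\bg_i\sim\mathcal N(0,s^2\bI),
\]
where $\rnd$ rounds each entry to the nearest integer. Below, ``polynomial'' means polynomial in $nN/(\zeta\eps\delta)$.

The sensitivity of $\bA\bh$ is at most $\Lambda+\sqrt m$. Hence $\bA\bh+\rnd(\sum_{i\le J}\tilde\bg_i)$ is a rounded Gaussian mechanism and is $((1-\zeta)\eps,\delta/4)$-DP. We have $\sum_{i\le J}\bg_i=\rnd(\tilde\bg_1+\sum_{i=2}^J\bg_i)$. Given $\tilde\bg_2,\dots,\tilde\bg_J$, the two noise terms are therefore roundings of Gaussians of covariance $s^2\bI$ whose means are at distance at most $J\sqrt m/2$. Their total variation distance is at most $J\sqrt m/s$, which is at most $\delta/16$ for polynomially large $\Lambda$. So Lemma~\ref{lem:privacy} applies.

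Let $\by=\bA\bh+\bg$. The analyzer lifts $\by\bmod q$ to $\hat\by\in[-q/2,q/2)^m$ and reports $\bL\hat\by/\Lambda$, plus the known shift. We can write
\[
\hat\by/\Lambda-\bR\bh=\frac1\Lambda\sum_{i\in\cH}\tilde\bg_i+\mathbf e,\qquad\text{where}\quad\|\mathbf e\|_2\le\frac{n\sqrt m+\|\hat\by-\by\|_2}{\Lambda}.
\]
Since $\E|\cH|\le(1+\zeta)J$, the first term has mean zero and covariance at most $(1+\zeta)\sigma^2(1+\sqrt m/\Lambda)^2\bI$. Also, $|\hat y_j-y_j|\le2|y_j|\cdot\mathbf 1[|y_j|\ge q/2]\le4y_j^2/q$, and $\E y_j^4$ is bounded by a polynomial that does not depend on $q$. We can thus choose $\Lambda$, and then $q$, polynomially large so that $\sqrt m/\Lambda\le\zeta/20$ and $\E\|\mathbf e\|_2^2\le(\zeta\sigma/20)^2$. The root mean squared error on query $j$ is then at most
\[
\sigma\|\bL_j\|_2\big(\sqrt{1+\zeta}\,(1+\zeta/20)+\zeta/20\big)\le(1+\zeta)\,\sigma\|\bL_j\|_2 .
\]
Finally, $\log q$ and $t$ are $O(\lambda)$, $\gamma\le2J/n$, and $p/(1-p)\le10/(\zeta\eps)$. Observation~\ref{obs:generic} now gives the communication bounds.
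\end{proof}

\section{Lower Bound for Arbitrary Protocols}\label{sec:lower}

Section~\ref{sec:simplify} replaces privacy by a bound on mutual information. Section~\ref{sec:decoy} contains the main step, which reduces all protocols to a small family of posteriors. Section~\ref{sec:random} analyzes this family, and Section~\ref{sec:final} proves Theorem~\ref{thm:lower}.

\subsection{Additional Notation and Simplifications}\label{sec:simplify}

Set $K=10k$ and $M=(2K)^{30K}$. We use only $nM\le N$ elements of the domain, indexed by $[n]\times[M]$, and discard the other columns of $\bQ$. Let $\bx=(x_1,\dots,x_n)$ be uniform in $[M]^n$, and give user $i$ the input $(i,x_i)$. We write $\bh(\bx)\in\{0,1\}^{[n]\times[M]}$ for the histogram, and $P_{i,a}$ for the distribution of $Y_i$ given $x_i=a$. These distributions are arbitrary, so the users may have different randomizers.

A protocol may let a few users send very many messages, as ours does. The following lemma removes such users at a small cost. Its proof is in the SM.

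\begin{lemma}\label{lem:truncate}
Let $W$ be the view of a $(k,1/10)$-DP protocol with at most $k$ expected messages per user. Modify the protocol so that a user with $|Y_i|>K$ sends only the specially marked message $(i,x_i)$, and let $W'$ be the new view. Then
\[
I(\bx;W')\le n\,(4k+0.3\ln M).
\]
Moreover, some randomized function of $W'$ has the same joint distribution with $\bx$ as $W$ has.
\end{lemma}

\subsection{Making the Posterior Simple}\label{sec:decoy}

\begin{definition}\label{def:simple}
A distribution $\nu$ on $[M]^n$ is \emph{simple} if
\[
\nu(\bx)\ \propto\ \mathbf 1[\bS\,\bh(\bx)=\mathbf b]\cdot\prod_{i=1}^n w_{i,x_i},
\]
where $\bS\in\Z_{\ge0}^{nK\times nM}$ has column sums at most $K$, the vector $\mathbf b\in\Z_{\ge0}^{nK}$ has sum at most $nK$, and the $w_{i,a}$ are integers between $0$ and $w_{\max}:=200nMK^K$.
\end{definition}

The number of simple distributions is at most
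\begin{equation}\label{eq:count}
(nK+1)^{nMK+nK}(w_{\max}+1)^{nM}=\exp\big(O(nMK\ln(nMK))\big).
\end{equation}

\begin{lemma}\label{lem:decoy}
Let $W$ be the view of any protocol in which every user always sends at most $K$ messages. There is a random variable $V$ such that:
\begin{enumerate}[nosep,label=(\alph*)]
\item $W$ is a function of $V$;
\item with probability at least $0.99$, the distribution of $\bx$ given $V$ is simple;
\item $I(\bx;V)\le I(\bx;W)+2nK\ln(2K)$.
\end{enumerate}
\end{lemma}

We first explain how messages are cut into blocks. A \emph{block} is a nonempty multiset of at most $K$ messages. Its \emph{weight} is
\[
\omega(B)=\min\Big\{1,\ \sum_{i=1}^n\Pr[B\subseteq Y_i]\Big\},
\]
where the probability includes the choice of $x_i$. For a multiset $F$ of blocks, let $\omega(F)$ be the product of their weights, with multiplicity. A multiset $T$ of at most $K$ messages can be split into blocks in at most $K^K$ ways. Fix a splitting $\phi(T)$ of largest weight, and let $\rho(T)=\omega(\phi(T))$. In particular $\rho(\emptyset)=1$. Note that $\rho(T)>0$ whenever $P_{i,a}(T)>0$ for some $i,a$.

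We need two bounds. The first says that $\rho(T)$ controls the chance of finding $T$ in the view. The second says that the weights can be normalized cheaply.

\begin{lemma}\label{lem:blocks}
In the setting of Lemma~\ref{lem:decoy}, the following hold.
\begin{enumerate}[nosep,label=(\roman*)]
\item If $|T|\le K$, then $\Pr[T\subseteq W]\le K^K\rho(T)$.
\item Let $\Gamma=\sum_F\omega(F)$, where $F$ ranges over the multisets of blocks with at most $nK$ messages in total. Then $\Gamma\le4^n(2K)^{nK}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $T\subseteq W$, then there are a splitting $T=B_1+\dots+B_\ell$ and distinct users $i_1,\dots,i_\ell$ with $B_j\subseteq Y_{i_j}$ for all $j$. Fix the splitting, and drop the conditions on blocks of weight $1$. By independence and a union bound over the users, the remaining conditions can be met with probability at most
\[
\prod_{j:\,\omega(B_j)<1}\ \sum_{i}\Pr[B_j\subseteq Y_i]=\prod_j\omega(B_j)\le\rho(T).
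\]
Now sum over the splittings.

(ii) Put $u_B=\omega(B)(2K)^{-|B|}\le1/2$. Each $Y_i$ contains at most $\binom Kj$ blocks of size $j$, so
$\sum_Bu_B\le n\big((1+\frac1{2K})^K-1\big)\le n$.
Summing over the multiplicity of each block, and using $(1-u)^{-1}\le4^u$ for $u\in[0,1/2]$, we get
\[
\Gamma\le(2K)^{nK}\prod_B(1-u_B)^{-1}\le(2K)^{nK}4^n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decoy}]
Let $F=\phi(Y_1)+\dots+\phi(Y_n)$ be the multiset of all users' blocks. It determines $W$. For each $(i,a)$, define the positive integer
\[
w_{i,a}(W)=1+\Big\lfloor\sum_{T\subseteq W}\frac{P_{i,a}(T)}{\rho(T)}\Big\rfloor,
\]
where the sum is over distinct multisets $T$ with $P_{i,a}(T)>0$. By Lemma~\ref{lem:blocks}(i),
\begin{equation}\label{eq:meanw}
\E\,w_{i,a}(W)\le1+\sum_TP_{i,a}(T)\frac{\Pr[T\subseteq W]}{\rho(T)}\le2K^K.
\end{equation}
The \emph{decoy distribution} gives each such $T\subseteq W$ the probability
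\begin{equation}\label{eq:decoy}
D_{i,a}(T\mid W)=\frac{P_{i,a}(T)}{\rho(T)\,w_{i,a}(W)},
\end{equation}
and gives the remaining probability to a symbol $\bot$. Form a table $\bT=(T_{i,a})$ as follows. Set $T_{i,x_i}=Y_i$, and for $a\ne x_i$ draw $T_{i,a}$ independently from $D_{i,a}(\cdot\mid W)$. Let $V=(F,\bT)$. Then (a) holds.

Say that $\bx$ \emph{fits} $V$ if no $T_{i,x_i}$ is $\bot$ and $\sum_i\phi(T_{i,x_i})=F$. If $\bx$ does not fit $V$, then $\Pr[V\mid\bx]=0$. If it does, then every $T_{i,x_i}$ is contained in $W$, and $\prod_i\rho(T_{i,x_i})=\omega(F)$. Write $D(\bT\mid W)=\prod_{i,a}D_{i,a}(T_{i,a}\mid W)$. For $\bx$ that fits $V$, \eqref{eq:decoy} gives
\begin{align}
\Pr[V\mid\bx]&=\prod_i\Big(P_{i,x_i}(T_{i,x_i})\prod_{a\ne x_i}D_{i,a}(T_{i,a}\mid W)\Big)\nonumber\\
&=\omega(F)\,D(\bT\mid W)\prod_iw_{i,x_i}(W).\label{eq:key}
\end{align}
Both remaining claims follow from this identity.

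For (b), the factor $\omega(F)D(\bT\mid W)$ does not depend on $\bx$. So the posterior is proportional to $\mathbf 1[\bx\text{ fits }V]\prod_iw_{i,x_i}(W)$. The multiset $F$ has at most $nK$ distinct blocks. Use them to index the rows of $\bS$ and $\mathbf b$, padding with zero rows. Let $\mathbf b$ list their multiplicities in $F$, and let column $(i,a)$ of $\bS$ list their multiplicities in $\phi(T_{i,a})$. If $T_{i,a}=\bot$, or if $\phi(T_{i,a})$ has a block that is not in $F$, use a zero column and replace the weight $w_{i,a}$ by $0$. The posterior now has the form in Definition~\ref{def:simple}, unless some weight exceeds $w_{\max}$. By \eqref{eq:meanw} and Markov's inequality, that has probability at most $nM\cdot2K^K/w_{\max}=0.01$.

For (c), note that $\mu(F,\bT)=\omega(F)D(\bT\mid W)/\Gamma$ is a probability distribution. We apply the first bound in \eqref{eq:var} with \eqref{eq:key}, and then the second with \eqref{eq:meanw}:
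\[
I(\bx;V)\le\ln\Gamma+\sum_i\E\ln w_{i,x_i}(W)\le\ln\Gamma+\sum_iI(x_i;W)+n\ln(2K^K).
\]
As the $x_i$ are independent, $\sum_iI(x_i;W)\le I(\bx;W)$. By Lemma~\ref{lem:blocks}(ii), the other terms total at most $n(K\ln(2K)+K\ln K+\ln8)\le2nK\ln(2K)$.
\end{proof}

\subsection{Random Workloads}\label{sec:random}

For a distribution $\nu$ on $[M]^n$, let $\bSig_\nu$ be the covariance matrix of $\bh(\bx)$ under $\nu$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, and put $\tau(\nu)=\sum_{j>n}\lambda_j$. We show that high entropy forces $\tau(\nu)$ to be large, and that a random workload then has large variance.

\begin{lemma}\label{lem:entropy}
Every distribution $\nu$ on $[M]^n$ satisfies $H(\nu)\le n\ln60+(2\tau(\nu)+n/50)\ln M$.
\end{lemma}

\begin{proof}
Let $\bx\sim\nu$, $\bh=\bh(\bx)$ and $\bar\bh=\E\bh$. Then $\|\bh-\bar\bh\|_2\le\sqrt{2n}$. Let $\Pi$ be the projection onto the top $n$ eigenvectors of $\bSig_\nu$. The ball of radius $\sqrt{2n}$ in its range has a $(\sqrt n/10)$-net of size at most $(1+20\sqrt2)^n\le30^n$. Let $\by$ be $\bar\bh$ plus the net point nearest to $\Pi(\bh-\bar\bh)$. Then $\E\|\bh-\by\|_2^2\le\tau(\nu)+n/100$.

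Let $\hat x_i$ be the first $a$ that maximizes $y_{i,a}$. If $\hat x_i\ne x_i$, then $(1-y_{i,x_i})^2+y_{i,\hat x_i}^2\ge1/2$. So the expected number of such indices $i$ is at most $2\tau(\nu)+n/50$. The vector $\bx$ is determined by $\by$, the set of these indices, and the values $x_i$ at these indices. By the chain rule, the three parts contribute entropy at most $n\ln30$, $n\ln2$ and $(2\tau(\nu)+n/50)\ln M$.
\end{proof}

\begin{lemma}\label{lem:random}
There is a constant $C_1$ such that, if $d\ge C_1MK\ln(nMK)$, then at least $99\%$ of the matrices $\bQ\in\{\pm1\}^{d\times nM}$ satisfy
\[
\tr(\bQ\bSig_\nu\bQ^\top)\ge d\,\tau(\nu)/2\qquad\text{for every simple }\nu.
\]
\end{lemma}

\begin{proof}
Fix $\nu$ with $\tau(\nu)>0$. Obtain $\bSig'\preceq\bSig_\nu$ by lowering the top $n$ eigenvalues to $\lambda_n$. Then $\|\bSig'\|=\lambda_n>0$ and $\tr\bSig'=n\lambda_n+\tau(\nu)$. If $\xi$ is the concatenation of the rows of $\bQ$, then
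$\tr(\bQ\bSig_\nu\bQ^\top)\ge\xi^\top(\bI_d\otimes\bSig')\xi$.
The trace of $\bI_d\otimes\bSig'$ is at least $d\tau(\nu)$, and is also at least $nd$ times its norm. By Lemma~\ref{lem:hw}, the inequality fails for $\nu$ with probability at most $2e^{-c_0nd}$. A union bound using \eqref{eq:count} completes the proof.
\end{proof}

\subsection{Putting It Together: Proof of Theorem~\ref{thm:lower}}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For large enough $C$ we have $N\ge nM$ and $d\ge C_1MK\ln(nMK)$. Fix any $\bQ$ that satisfies the conclusion of Lemma~\ref{lem:random}, and any protocol as in the theorem. Apply Lemma~\ref{lem:truncate} to get $W'$, and then Lemma~\ref{lem:decoy} to get $V$. Let $\nu_V$ be the distribution of $\bx$ given $V$, and put
\[
\bar\tau=\E\big[\tau(\nu_V)\cdot\mathbf 1[\nu_V\text{ is simple}]\big].
\]
We bound $H(\bx\mid V)$ from both sides. The two lemmas give
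\[
H(\bx\mid V)=n\ln M-I(\bx;V)\ge0.7\,n\ln M-n\,(4k+2K\ln(2K)).
\]
For an upper bound, use Lemma~\ref{lem:entropy} when $\nu_V$ is simple and the bound $n\ln M$ otherwise:
\[
H(\bx\mid V)\le n\ln60+(2\bar\tau+0.02n+0.01n)\ln M.
\]
Since $4k+\ln60+2K\ln(2K)\le3K\ln(2K)=0.1\ln M$, we conclude that $2\bar\tau\ge0.57n$.

The analyzer's output can be simulated from $W'$, and hence from $V$. No estimator based on $V$ has smaller expected squared error than the conditional mean of $\bQ\bh(\bx)$. The MSE is therefore at least
\[
\frac1d\,\E\tr(\bQ\bSig_{\nu_V}\bQ^\top)\ge\frac{\bar\tau}2\ge\frac n8 .
\]

If there are public coins $U$, the proof of Lemma~\ref{lem:truncate} gives the same bound on $I(\bx;W'\mid U)$. We apply Lemma~\ref{lem:decoy} for each value of $U$ and include $U$ in $V$. The family of simple distributions does not depend on $U$, so the rest of the proof is unchanged.
\end{proof}

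\section{Conclusions}\label{sec:concl}

We have shown that almost one message per user gives the accuracy of the matrix mechanism for every workload when the domain is slightly smaller than the number of users. When the domain is slightly larger, no constant number of messages does.

For arbitrary analyzers, the worst-case cost above the threshold remains open. For $N=n^{1.1}$, for example, it lies between $\Omega(\log n/\log\log n)$ and $\tilde O(n^{0.1})$. Our proof uses privacy only through Lemma~\ref{lem:truncate}, which allows $\Theta(k)$ bits of leakage per user, so it cannot go beyond $k=O(\log N)$. It would also be interesting to find an explicit hard workload, and to characterize the workloads over large domains that can still be answered with $1+o(1)$ messages.

\appendix
\section*{\centerline{\Large Supplementary Material}}

\section{Removing Heavy Users: Proof of Lemma~\ref{lem:truncate}}

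\begin{proof}[Proof of Lemma~\ref{lem:truncate}]
We first bound $I(\bx;W)$ for an $(\eps,\delta)$-DP view, by a standard argument \citep[cf.][]{MMPRTV}. Since the inputs are independent, $I(\bx;W)\le\sum_iI(x_i;W\mid\bx_{-i})$. Fix $i$ and $\bx_{-i}$. Let $\mu_a$ be the distribution of $W$ when $x_i=a$, and let $\bar\mu$ be the average of $\mu_1,\dots,\mu_M$. For $S=\{\mu_a>2e^\eps\bar\mu\}$, privacy gives
\[
\mu_a(S)\le e^\eps\bar\mu(S)+\delta\le\mu_a(S)/2+\delta,
\]
so $\mu_a(S)\le2\delta$. We also have $\mu_a\le M\bar\mu$ everywhere. Hence the KL divergence of $\mu_a$ from $\bar\mu$ is at most $\eps+\ln2+2\delta\ln M$. With $\eps=k$ and $\delta=1/10$, this yields
\[
I(\bx;W)\le n\,(k+\ln2+0.2\ln M).
\]

Call user $i$ \emph{heavy} if $|Y_i|>K$. The expected number of heavy users is at most $nk/K=n/10$. The view $W'$ is determined by the set of heavy users, their inputs, and the sub-multiset of $W$ sent by the other users. As $W$ has at most $2^{|W|}$ sub-multisets,
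\[
H(W'\mid W)\le n\ln2+0.1\,n\ln M+nk\ln2.
\]
The claimed bound follows from $I(\bx;W')\le I(\bx;W)+H(W'\mid W)$ and $k+(k+2)\ln2\le4k$. With public coins $U$, apply the first paragraph to the pair $(U,W)$, note that $I(\bx;U,W)=I(\bx;W\mid U)$, and condition the second paragraph on $U$.

To simulate $W$ from $W'$, replace each marked message $(i,a)$ by an independent sample from $P_{i,a}$ conditioned on having more than $K$ elements. Given $\bx$ and $W'$, this is exactly the distribution of the heavy users' messages.
\end{proof}

\section{Additive Analyzers: Proof of Theorem~\ref{thm:additive}}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Let $c=10^{-9}$ and $K'=20k$. Suppose that $\bQ$ has a protocol as in the theorem with MSE less than $cn$. We show that $\bQ$ has a short description.

Give the users independent uniform inputs from $[N]$, and let $(x,Y)$ be the input and output of one user. For a multiset $T$, write $f_j(T)=\sum_{y\in T}f_j(y)$. Since $2\pi/q_j\le2\pi/n\le1/\sqrt n$, some integer multiple $\theta_j$ of $2\pi/q_j$ lies in $[1/\sqrt n,2/\sqrt n]$. Put
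\[
\xi_j=\exp\big(\mathrm i\,\theta_j(f_j(Y)-Q_{j,x})\big),
\]
and choose $\psi_j$ such that $\E\xi_j=|\E\xi_j|e^{\mathrm i\psi_j}$.

Let $e_j$ be the error on query $j$. By Markov's inequality, $\E e_j^2\le10^{-6}n$ for at least $99.9\%$ of the queries. For such a query, additivity and independence give
\[
|\E\xi_j|^n=|\E e^{\mathrm i\theta_je_j}|\ge1-\tfrac12\theta_j^2\,\E e_j^2\ge1-\beta,\qquad\text{where }\beta=2\cdot10^{-6}.
\]
Hence $|\E\xi_j|\ge1-2\beta/n$, and
$\E|\xi_j-e^{\mathrm i\psi_j}|^2=2-2|\E\xi_j|\le4\beta\theta_j^2$.
It follows that $|\xi_j-e^{\mathrm i\psi_j}|\le\theta_j/4$ except with probability $64\beta<10^{-3}$. We have $\theta_j\le1/3$ and so $\sin\theta_j\ge0.9\,\theta_j$. On the preceding event, the pair $(a,T)=(x,Y)$ therefore satisfies
\begin{equation}\label{eq:decode}
Q_{j,a}\cdot\sin\big(\theta_jf_j(T)-\psi_j\big)>\theta_j/2 .
\end{equation}

Say that $T$ \emph{encodes} $a$ if $|T|\le K'$ and \eqref{eq:decode} holds for at least $0.9d$ queries. For $(x,Y)$, the expected fraction of queries that violate \eqref{eq:decode} is at most $0.002$. So $Y$ encodes $x$ with probability at least $1-0.02-0.05=0.93$.

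Let $E_a$ be the event that some $T\subseteq W$ encodes $a$. Changing the first user's input to $a$ and applying privacy, we get
\[
\Pr[E_a]\ge e^{-1}\big(\Pr[Y\text{ encodes }a\mid x=a]-0.1\big).
\]
The average of $\Pr[E_a]$ over $a\in[N]$ is thus at least $0.83/e>0.3$. Also, $\Pr[|W|>nK']\le0.05$. Hence there is a multiset $W$ of at most $nK'$ messages that contains encodings of at least $N/4$ columns. Fix it, and record the following data.
\begin{itemize}[nosep]
\item For each query $j$, the angles $\psi_j$ and $\theta_jf_j(y)$ for all $y\in W$, modulo $2\pi$ and to within $1/(2(K'+1)\sqrt n)$. This takes $O(nkd\log(nk))$ bits.
\item A set of $\lceil N/4\rceil$ encoded columns, and for each of them the positions in $W$ of an encoding. This takes $O(Nk\log(nk))$ bits.
\item For each of these columns, the set of at most $0.1d$ queries where \eqref{eq:decode} fails. There are at most $2^{d/2}$ such sets.
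\item All the other columns in full.
\end{itemize}
Rounding changes the argument of the sine in \eqref{eq:decode} by at most $\theta_j/2$. So its sign is preserved wherever \eqref{eq:decode} holds. We list in the third item only those queries where the rounded sign is wrong, and then the data determine $\bQ$. The number of such matrices is at most
\[
2^{\,Nd-Nd/8+O((nd+N)\,k\log(nk))}.
\]
If $\min\{d,N/n\}\ge Ck\log(nk)$ for a large enough $C$, this is at most $2^{Nd-Nd/16}\le0.01\cdot2^{Nd}$.
\end{proof}

\end{document}
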